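\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\range}{\operatorname{range}}
\newcommand{\xr}{x^{(\rho)}}
\newcommand{\rr}{r^{(\rho)}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\xb}{\overline{x}}

\title{Heads or Tail Averages: A Short Convergence Proof for\\ Randomized and Regularized Block Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Kaczmarz methods solve a least-squares problem by reading a few rows at a time. Goldshlager, Hu, and Lin proved that under uniform sampling, the tail averages of the randomized block Kaczmarz method (RBK) and of its regularized variant ReBlocK converge to a weighted least-squares solution, and that regularization keeps the bias and the variance bounded. Their proof for ReBlocK splits the error into two auxiliary processes and analyzes each in turn. We remove this splitting. If a fair coin decides whether to reflect the initial guess through the weighted solution, the cross term created by regularization vanishes, and one scalar recursion yields both convergence theorems with their original constants. The bias and variance bounds follow by completing a square. They come out stronger than before, and the variance bound for ReBlocK is sharp.
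\end{abstract}

\section{Introduction}

Given a nonzero matrix $A\in\R^{m\times n}$ and a vector $b\in\R^m$, the linear least-squares problem is
\begin{equation}\label{eq:ls}
\min_{x\in\R^n}\norm{Ax-b}^2 .
\end{equation}
Its solution of least norm is $x^*=A^+b$, where $A^+$ denotes the pseudoinverse. When $A$ is too large to preprocess, a natural strategy is to update an approximate solution using a few uniformly sampled rows at each step. Goldshlager, Hu, and Lin \cite{GHL} determined what two such methods converge to, and how quickly. The purpose of this paper is to prove their theorems more simply.

\subsection{Notation}
The residual of \eqref{eq:ls} is $r=b-Ax^*$, the rows of $A$ are $a_i^\top$, and $L=\max_i\norm{a_i}^2$. Matrix norms are spectral, $\kappa(X)=\norm{X}\norm{X^+}$, and $\sigma_{\min}^+(X)$ is the smallest nonzero singular value of $X$. We write $\preceq$ for the semidefinite order and $\norm{u}_Y^2=u^\top Yu$ for $Y\succeq0$.

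Fix a block size $1\le k\le m$, let $\rho$ be the uniform distribution on the $k$-element subsets of $\{1,\dots,m\}$, and let $S\sim\rho$. The rows of $A$ indexed by $S$ form the matrix $A_S$, and the same convention applies to vectors in $\R^m$ and to the $m\times m$ identity. Since each index lies in $S$ with probability $k/m$,
\begin{equation}\label{eq:uniform}
\E[I_S^\top I_S]=\tfrac{k}{m}I .
\end{equation}

\subsection{Randomized and Regularized Block Kaczmarz}
Fix $\lambda\ge0$ and an initial guess $x_0$. Iteration $t$ has two steps:
\begin{enumerate}
\item \emph{Sample} $S_t\sim\rho$, independently of the past.
\item \emph{Update}
\begin{equation}\label{eq:it}
x_{t+1}=x_t+A_{S_t}^\top M(S_t)\,(b_{S_t}-A_{S_t}x_t),
\qquad M(S)=(A_SA_S^\top+\lambda kI)^+ .
\end{equation}
\end{enumerate}
The choice $\lambda=0$ is the randomized block Kaczmarz method (RBK). The choice $\lambda>0$ is the regularized method called ReBlocK in \cite{GHL}.

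\subsection{Tail Averaging}
On an inconsistent system the iterates generally keep fluctuating. One therefore chooses a burn-in time $0\le T_b<T$ and returns
\[
\xb_T=\frac1{T-T_b}\sum_{t=T_b+1}^{T}x_t .
\]
The bounds of \cite{GHL} on the mean square error of $\xb_T$ have the same form for the two methods, up to a factor of $2$. Their proofs differ. An RBK step is an orthogonal projection, so its error is computed by the Pythagorean theorem. A ReBlocK step is not, and its error is handled by a bias--variance decomposition. This suggests the following question.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!50!black]
\begin{question}\label{q}
Can the short argument for projections be applied to ReBlocK as it stands, without weakening the theorem?
\end{question}
\end{tcolorbox}

\subsection{Contributions}
We answer Question~\ref{q} affirmatively and give a self-contained proof of Theorems~3.1 and~5.1 of \cite{GHL}.
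\begin{enumerate}
\item \textbf{We replace the bias--variance decomposition by a coin toss.} No auxiliary sequence is needed. The three second-moment recursions of \cite{GHL}, one for RBK and two for ReBlocK, become a single recursion. The factor of $2$ is the reciprocal of the probability of heads.
\item \textbf{We bound the variance directly from the normal equations.} In \cite{GHL} the variance term is bounded through the weighted residual, which is in turn bounded through the condition number of a weight matrix. Completing a square skips both steps and removes the condition number from the result. For ReBlocK, the explicit bound improves from order $\lambda^{-2}$ to order $\lambda^{-1}$ as $\lambda\to0$; see Theorem~\ref{thm:reblock}.
\end{enumerate}

\subsection{Related Works}
The closest work is \cite{GHL}, which contains the only earlier proof of these theorems that we know. We take from it the weighted solution and the error recursion \eqref{eq:err}. We do not revisit its results on Gaussian data, noisy data, or determinantal sampling. The Pythagorean argument for projections goes back to \cite{SV,ZF,NT}, and the passage from single iterates to tail averages by summing covariances follows Epperly, Goldshlager, and Webber \cite{EGW}. For the regularized iteration, convergence of the mean was first shown in \cite{CCST}, along with a convergence horizon for single iterates.

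The bias--variance decomposition is the usual tool for recursions of this kind \cite{DB,JKKNPS,EGW,GHL}. Those analyses already use the fact that a cross term vanishes for a process of mean zero, and they apply it to the variance sequence. Our observation is that the whole error can be given mean zero, which leaves nothing to decompose. The device itself is classical: it is symmetrization by a random sign, and the two starting points form an antithetic pair in the sense of \cite{HM}. We have not seen it used for this purpose.

Comparisons between weighted and ordinary least squares are also classical. A sharper form of Lemma~\ref{lem:bias} follows from Wielandt's inequality (see \cite{BH}), and we claim no novelty for that lemma.

\section{Overview of the Analysis}\label{sec:overview}

Everything in this section holds for all $\lambda\ge0$. As in \cite{GHL}, put
\[
P(S)=A_S^\top M(S)A_S,\qquad \Pb=\E[P(S)],\qquad \Wb=\E[I_S^\top M(S)I_S].
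\]
Let $\xr$ be the minimizer of $\norm{Ax-b}_{\Wb}^2$ of least norm, let $\rr=b-A\xr$, and define
\[
g(S)=A_S^\top M(S)\rr_S,\qquad V=\E\norm{g(S)}^2,\qquad \alpha=\sigma^+_{\min}(\Pb).
\]
By \eqref{eq:it} and the weighted normal equations, the error $e_t=x_t-\xr$ satisfies
\begin{equation}\label{eq:err}
e_{t+1}=(I-P(S_t))e_t+g(S_t),\qquad \E[g(S)]=A^\top\Wb\rr=0 .
\end{equation}

We always take $x_0\in\range(A^\top)$. This subspace also contains $\xr$, by minimality of its norm, and every increment in \eqref{eq:it}. Hence it contains every $e_t$. The singular value decomposition of $A_S$ shows that $P(S)$ has kernel $\ker A_S$ and nonzero eigenvalues of the form $\sigma^2/(\sigma^2+\lambda k)$. Thus $0\preceq P(S)\preceq I$ and $\ker\Pb=\bigcap_S\ker A_S=\ker A$. The eigenvalues of $\Pb$ on $\range(A^\top)$ therefore lie in $[\alpha,1]$, so
\begin{equation}\label{eq:contract}
\norm{(I-\Pb)^je_t}\le(1-\alpha)^j\norm{e_t}\qquad(j,t\ge0).
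\end{equation}

Now allow $x_0$ to be random, bounded, and independent of the samples. Since $S_t$ is independent of $e_0,\dots,e_t$, the recursion \eqref{eq:err} gives
\begin{align}
\E[e_t\mid e_s]&=(I-\Pb)^{t-s}e_s\qquad(s\le t),\label{eq:mean}\\
\E\norm{e_{t+1}}^2&=\E\norm{(I-P(S_t))e_t}^2+V
+\underbrace{2\,\E[e_t]^\top\,\E[(I-P(S))g(S)]}_{\text{cross term}} .\label{eq:square}
\end{align}
The only obstacle is the cross term, which is a product of two factors. For RBK the second factor is zero. For ReBlocK we will make the first factor zero.

\section{RBK without a Cross Term}

We start with the unregularized method. Let $\beta=\max_S\norm{A_S^+}^2$.

\begin{theorem}\label{thm:rbk}
Let $\lambda=0$, so that $V=\E\norm{A_S^+\rr_S}^2$, and fix $x_0\in\range(A^\top)$. Then
\begin{align}
\norm{\E[x_T]-\xr}&\le(1-\alpha)^T\norm{x_0-\xr},\label{eq:rbk-mean}\\
\E\norm{\xb_T-\xr}^2&\le(1-\alpha)^{T_b+1}\norm{x_0-\xr}^2+\frac{2V}{\alpha^2(T-T_b)},\label{eq:rbk-tail}
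\end{align}
and $V\le\beta k\norm{r}^2/m$. If the rows of $A$ are in general position, meaning that any $k$ of them are linearly independent, then also
\[
\kappa(\Wb)\le kL\beta,\quad
\norm{\rr}\le\tfrac12\sqrt{\kappa(\Wb)+3}\,\norm{r},\quad
\norm{\xr-x^*}\le\tfrac12\sqrt{\kappa(\Wb)-1}\,\norm{A^+}\norm{r}.
\]
\end{theorem}

This contains \cite[Theorem~3.1]{GHL}, whose proof uses general position in the same sense. There the residual bound is $\sqrt{\kappa(\Wb)}\,\norm r$, the bias bound is twice ours, and the variance bound has an extra factor $\kappa(\Wb)\ge1$. The proof is in Appendix~\ref{app:proofs}.

One might hope that \eqref{eq:rbk-tail} survives regularization unchanged. A system with two rows shows that it does not.

\begin{example}[The cross term matters]\label{ex}
Take $k=\lambda=1$, $\delta>0$, and
\[
A=\begin{bmatrix}\delta\\ \delta^{-1}\end{bmatrix},\qquad
b=(\delta+\delta^{-1})\begin{bmatrix}1\\-1\end{bmatrix}.
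\]
With $p=\delta^2/(1+\delta^2)$, the iterate $x_1$ is $(1-p)x_0+1$ or $px_0-1$, each with probability $1/2$. Thus $\xr=0$, $\alpha=1/2$, and $V=1$. As $\delta\to0$,
\[
\E[x_1^2]\longrightarrow\tfrac12x_0^2+x_0+1 .
\]
For $T_b=0$ and $T=1$, the right side of \eqref{eq:rbk-tail} is $\tfrac12x_0^2+8$. The inequality fails for large $x_0$ and small $\delta$, and no larger absolute constant in its second term would repair it.
\end{example}

\section{ReBlocK through Symmetrization}

The offending term in Example~\ref{ex} is odd in the initial error. It cancels if we average the run started at $x_0$ with the run started at the mirror image $2\xr-x_0$. The same cancellation occurs for every problem, and it leads to the main theorem.

\begin{theorem}\label{thm:reblock}
Let $\lambda>0$, so that $V=\E\norm{A_S^\top(A_SA_S^\top+\lambda kI)^{-1}\rr_S}^2$, and fix $x_0\in\range(A^\top)$. Then
\begin{align}
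\norm{\E[x_T]-\xr}&\le(1-\alpha)^T\norm{x_0-\xr},\label{eq:re-mean}\\
\E\norm{\xb_T-\xr}^2&\le2(1-\alpha)^{T_b+1}\norm{x_0-\xr}^2+\frac{4V}{\alpha^2(T-T_b)}.\label{eq:re-tail}
\end{align}
Moreover,
\begin{align}
\kappa(\Wb)&\le1+L/\lambda,\label{eq:re-kappa}\\
\norm{\rr}&\le\tfrac12\sqrt{\kappa(\Wb)+3}\,\norm{r}\le\sqrt{\kappa(\Wb)}\,\norm r,\label{eq:re-res}\\
\norm{\xr-x^*}&\le\tfrac12\sqrt{\kappa(\Wb)-1}\,\norm{A^+}\norm{r}\le\frac{\kappa(A)\norm r}{2\sqrt\lambda},\label{eq:re-bias}\\
V&\le\frac{\norm r^2}{4\lambda m}.\label{eq:re-var}
\end{align}
\end{theorem}

This contains every assertion of \cite[Theorem~5.1]{GHL}, under the same hypotheses. The estimates \eqref{eq:re-mean}--\eqref{eq:re-kappa} and the outer bound in \eqref{eq:re-res} are identical to the ones stated there. Both bounds in \eqref{eq:re-bias} are smaller by a factor of $2$, and \eqref{eq:re-var} is smaller by a factor of $\kappa(\Wb)$. Equality holds in \eqref{eq:re-var} for Example~\ref{ex} with $\delta=1$, where $\norm r^2=8$ and $m=2$.

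The mirror image appears only in the proof, which is given in Appendix~\ref{app:proofs}. The theorem concerns the unmodified algorithm with its given initial guess.

\section{Conclusions}
RBK and ReBlocK can be analyzed by the same second-moment recursion. Orthogonality removes its cross term for RBK, and a symmetric start removes it for ReBlocK at the cost of a factor of $2$. The second mechanism needs only an affine iteration driven by independent samples, so it may also shorten the analysis of other row-access methods.

\appendix

\section{Helpful Lemmas}

We need two lemmas. The first bounds tail averages when the cross term vanishes, and the second compares the weighted and ordinary solutions.

\begin{lemma}[Tail averages]\label{lem:tail}
Let $x_0\in\range(A^\top)$ be random, bounded, and independent of the samples. If the cross term in \eqref{eq:square} is zero for all $t$, then
\[
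\E\norm{\xb_T-\xr}^2\le(1-\alpha)^{T_b+1}\,\E\norm{e_0}^2+\frac{2V}{\alpha^2(T-T_b)} .
\]
\end{lemma}

\begin{proof}
Write $q=1-\alpha$. Since $(I-P(S))^2\preceq I-P(S)$, equations \eqref{eq:square} and \eqref{eq:contract} give
\[
\E\norm{e_{t+1}}^2\le\E[e_t^\top(I-\Pb)e_t]+V\le q\,\E\norm{e_t}^2+V .
\]
Hence $\E\norm{e_s}^2\le q^s\,\E\norm{e_0}^2+V/\alpha$. For $T_b<s\le t$, equations \eqref{eq:mean} and \eqref{eq:contract} now give
\[
\E[e_s^\top e_t]=\E[e_s^\top(I-\Pb)^{t-s}e_s]\le q^{t-s}\,\E\norm{e_s}^2\le q^{T_b+1}\,\E\norm{e_0}^2+q^{t-s}\,V/\alpha .
\]
The quantity $\E\norm{\xb_T-\xr}^2$ is the average of $\E[e_s^\top e_t]$ over all pairs $T_b<s,t\le T$. The lemma follows because $\sum_t q^{|t-s|}\le2/\alpha$ for each $s$.
\end{proof}

\begin{lemma}[Residual and bias]\label{lem:bias}
If $\Wb$ is positive definite, then
\[
\norm{\rr}\le\tfrac12\sqrt{\kappa(\Wb)+3}\,\norm{r},\qquad
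\norm{\xr-x^*}\le\tfrac12\sqrt{\kappa(\Wb)-1}\,\norm{A^+}\norm{r}.
\]
\end{lemma}

\begin{proof}
Write $\Wb$ as a positive multiple of $I+D$, where $0\preceq D\preceq(\kappa(\Wb)-1)I$. Let $u=\rr-r=A(x^*-\xr)$. The ordinary and weighted normal equations give $u^\top r=0$ and $u^\top(I+D)(r+u)=0$. Therefore
\[
\norm u^2=-u^\top D(r+u)=\tfrac14\norm r_D^2-\norm{u+\tfrac12r}_D^2\le\tfrac14(\kappa(\Wb)-1)\norm r^2 .
\]
Now use $\norm{\rr}^2=\norm r^2+\norm u^2$ and $x^*-\xr=A^+u$. The latter holds because $x^*-\xr\in\range(A^\top)$.
\end{proof}

\section{Proofs of the Convergence Theorems}\label{app:proofs}

For every $\lambda\ge0$, equations \eqref{eq:mean} and \eqref{eq:contract} give $\norm{\E[e_T]}\le(1-\alpha)^T\norm{e_0}$ when $x_0$ is fixed. This proves \eqref{eq:rbk-mean} and \eqref{eq:re-mean}. We also record that $A_SA_S^\top\preceq kLI$, since its trace is at most $kL$.

\begin{proof}[Proof of Theorem~\ref{thm:rbk}]
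Here $P(S)$ is the orthogonal projector onto $\range(A_S^\top)$, which contains $g(S)$. So $(I-P(S))g(S)=0$, and Lemma~\ref{lem:tail} gives \eqref{eq:rbk-tail}.

Next, $M(S)A_SA_S^\top M(S)=M(S)\preceq\beta I$. The optimality of $\xr$ and \eqref{eq:uniform} yield
\[
V=\norm{\rr}_{\Wb}^2\le\norm r_{\Wb}^2\le\beta k\norm r^2/m .
\]
In general position, the eigenvalues of every $M(S)$ lie in $[1/(kL),\beta]$. By \eqref{eq:uniform}, so do those of $\frac mk\Wb$. Thus $\kappa(\Wb)\le kL\beta$, and Lemma~\ref{lem:bias} supplies the remaining bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reblock}]
Let $F(z)\ge0$ be the value of $\E\norm{\xb_T-\xr}^2$ for the run started at $z$. Toss a fair coin, independently of the samples, and start at $x_0$ on heads and at $2\xr-x_0$ on tails. Both points lie in $\range(A^\top)$, and the initial error is $\pm(x_0-\xr)$, which has mean zero. By \eqref{eq:mean}, the error has mean zero at every step, so the cross term vanishes. Lemma~\ref{lem:tail} gives
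\[
\tfrac12F(x_0)+\tfrac12F(2\xr-x_0)\le(1-\alpha)^{T_b+1}\norm{x_0-\xr}^2+\frac{2V}{\alpha^2(T-T_b)} .
\]
Dropping the second term on the left and doubling proves \eqref{eq:re-tail}.

The eigenvalues of every $kM(S)$ lie in $[1/(L+\lambda),1/\lambda]$. By \eqref{eq:uniform}, so do those of $m\Wb$, which proves \eqref{eq:re-kappa}. Then \eqref{eq:re-res} and \eqref{eq:re-bias} follow from Lemma~\ref{lem:bias}, using $1\le\kappa(\Wb)\le1+\norm A^2/\lambda$.

For the variance, let $y=M(S)\rr_S$, so that $g(S)=A_S^\top y$ and
\[
(A_SA_S^\top+\lambda kI)\,y=\rr_S=r_S+A_S(x^*-\xr).
\]
Taking the inner product with $y$ gives
\[
\norm{g(S)}^2+\lambda k\norm y^2=y^\top r_S+g(S)^\top(x^*-\xr).
\]
The last term has mean zero by \eqref{eq:err}. Completing the square and using \eqref{eq:uniform}, we obtain
\[
V=\E\bigl[y^\top r_S-\lambda k\norm y^2\bigr]\le\frac{\E\norm{r_S}^2}{4\lambda k}=\frac{\norm r^2}{4\lambda m}.\qedhere
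\]
\end{proof}

\end{document}
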